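# The Minimax Value of Neighborhood Exploration for Graph Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rao-Blackwellization lowers the variance of a random-walk graph sampler by using the values at the neighbors of each visited node. We determine how much any method can gain from this information in the worst case. We consider reversible walks whose nontrivial eigenvalues lie in a known interval $[-\lambda,\lambda]$, real-valued functions of variance at most one, and a stationary seed. For every number of visits and every viewing radius, we find the exact minimax mean square error over all adaptive samplers that move along edges. It is the value of a weighted Chebyshev problem, and a single random walk attains it. For one-hop views and a small gap $\delta=1-\lambda$, the best large-sample reduction is a fraction of about $2\sqrt{2\delta}$, against $2\delta$ for Rao-Blackwellization. We then charge a flat price of $\kappa$ visits per exploration. Partial Rao-Blackwellization has no worst-case benefit once $\kappa\ge\lambda^{-2}$. We show that, for large budgets, exploration nevertheless pays at every finite price, and that the best reduction is a fraction $2\delta/(\lambda\kappa)+O(\kappa^{-3/2})$ as $\kappa\to\infty$ with $\lambda$ fixed.**

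## I. Introduction

A crawler of an online network often learns something about the neighbors of the node it visits. Lee, Xu and Eun [1], building on McKeague and Wefelmeyer [2], use this information by replacing each sample $f(X_k)$ with its one-step conditional mean $\mathbf Pf(X_k)$. They prove that this Rao-Blackwellization never increases the asymptotic variance of a reversible sampler. Since exploration may be costly, they also study a sampler that explores with probability $q$, and they leave the best balance between cost and accuracy to the choice of $q$.

These results do not say how much the neighborhood information is worth. A different sampler could process the neighbors' values nonlinearly, look further ahead, branch, or use what it sees to decide where to go.

Earlier work on optimality falls into two groups. One concerns samplers that see values only at the visited nodes. Greenwood and Wefelmeyer [3] prove the efficiency of symmetrized empirical estimators for reversible chains. Roch and Rohe [4] analyze generalized least squares for branching walks. Chierichetti and Haddadan [5] determine the query complexity of estimating a bounded average, up to constants, in terms of mixing time and average degree. The other group optimizes within a linear family. It includes the control variates $g-\mathbf Pg$ of Dellaportas and Kontoyiannis [6], and polynomial filters for gossip and ergodic averages [7], [8], where square-root acceleration by Chebyshev polynomials is classical. To our knowledge, no sharp lower bound was known for a crawler that sees the values in the neighborhoods of its trajectory.

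In this paper we give such bounds, in a worst-case model with a known spectral bound and a variance constraint. Theorem 1 gives the exact minimax error for $t$ visits with free radius-$r$ views, for all $t$ and $r$. The lower bound covers adaptive, randomized, biased and nonlinear samplers, and a linear estimator on one walk meets it. With one hop, many samples and $\lambda\ge3/5$, an optimal rule is to average $f+q(\mathbf Pf-f)$ with a specific $q$ *larger than one*. Theorem 2 treats exploration at a flat price. A small number of heavily weighted explorations improves on the plain walk at any price, and we find the sharp constant of the improvement for large prices.

Our estimators are control-variate estimators in the sense of [6], and our approximation-theoretic tools are classical [9], [10]. The new ingredients are a Gaussian construction that hides the mean from entire neighborhoods, an end correction that makes the bound exact at every sample size, and the analysis of priced exploration. All proofs are in the Appendix.

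## II. Preliminaries

### A. Sampling Model

Fix $\lambda\in(0,1)$ and put

$$\delta=1-\lambda,\qquad \tau(x)=\frac{1+x}{1-x},\qquad \tau=\tau(\lambda).$$

An *instance* consists of a finite connected simple graph $\mathcal G$, a real function $f$ on its $n$ nodes, and an irreducible reversible transition matrix $\mathbf P$ that moves along edges or stays put. Let $\boldsymbol\pi$ be the stationary distribution and $\boldsymbol u$ the uniform distribution. The class $\mathcal C_\lambda$ contains the instances in which $\mathrm{Var}_{\boldsymbol\pi}(f)\le1$ and every eigenvalue of $\mathbf P$ other than $1$ lies in $[-\lambda,\lambda]$. Size and degrees are unrestricted. The main examples are the simple random walk (SRW) and the Metropolis-Hastings random walk (MHRW), for which $\boldsymbol\pi=\boldsymbol u$.

A *sampler* knows $\lambda$ and first visits a seed drawn from $\boldsymbol\pi$. Each later visit is to a node equal or adjacent to any previously visited node. A *radius-$r$ visit* reveals the identifier, value, neighbor list and transition probabilities of every node within distance $r$. The sampler may choose its visits and its output $\hat\mu$ in any measurable, randomized way. We define

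$$R(t,r)=\inf\ \sup_{\mathcal C_\lambda}\ \mathbb E\big[(\hat\mu-\mathbb E_{\boldsymbol\pi}(f))^2\big],$$

where the infimum is over samplers that make at most $t$ radius-$r$ visits. The Rao-Blackwellized estimators of [1] have $r=1$.

### B. Variance of Linear Estimators

Write $f-\mathbb E_{\boldsymbol\pi}(f)=\sum_l c_l\varphi_l$ in orthonormal eigenfunctions with eigenvalues $\lambda_l$. Let $\{X_k\}$ be a stationary walk, which may branch and so be indexed by a tree. By reversibility, for polynomials $p_k$,

$$\mathrm{Var}\Big[\sum_k p_k(\mathbf P)f(X_k)\Big]=\sum_l c_l^2\,V(\lambda_l),\qquad V(x)=\mathrm{Var}\Big[\sum_k p_k(x)Y_k\Big],\tag{1}$$

where $\mathrm{Cov}[Y_k,Y_{k'}]=x^{\mathrm{dist}(k,k')}$. On $\mathcal C_\lambda$ this variance is at most $\max_{|x|\le\lambda}V(x)$.

In particular, the ergodic average $\hat\mu_t(p(\mathbf P)f)=t^{-1}\sum_{k\le t}p(\mathbf P)f(X_k)$ has asymptotic variance $\sum_l c_l^2\,\tau(\lambda_l)p(\lambda_l)^2$. Its worst case is $\tau$ for the plain walk and $\lambda^2\tau$ after Rao-Blackwellization. Repeating Rao-Blackwellization $r$ times gives $\lambda^{2r}\tau$.

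## III. The Value of Free Neighborhood Information

### A. The Exact Minimax Error

Define

$$\rho(x)=t(1-x)+2x,\qquad W_t(x)=\frac{1+x}{\rho(x)},\qquad M=\min_{\substack{\deg p\le r\\ p(1)=1}}\ \max_{|x|\le\lambda}W_t(x)\,p(x)^2.\tag{2}$$

The function $W_t(x)$ is the variance of the generalized least squares estimate of a mean from $t$ terms of an autoregression with correlation $x$ (compare [4]). We first record the structure of (2).

**Lemma 1:** Problem (2) has a minimizer $p$, and there are points $\lambda\ge x_0>\dots>x_r\ge-\lambda$ with $\sqrt{W_t(x_j)}\,p(x_j)=(-1)^j\sqrt M$. If $t\ge2$, then $x_0=\lambda$. The Lagrange polynomials $\ell_j$ of these points satisfy

$$\sum_{j=0}^r\frac{|\ell_j(1)|}{\sqrt{W_t(x_j)}}=\frac1{\sqrt M}.\tag{3}$$

□

For $t\ge3$, let $p_{\rm e}$ be the polynomial of degree at most $r$ that agrees with $p/\rho$ at $x_0,\dots,x_r$, and let $p_{\rm m}=(p-2p_{\rm e})/(t-2)$. Along a walk $X_1,\dots,X_t$ started at the seed, form

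$$\hat\mu^\star=p_{\rm e}(\mathbf P)f(X_1)+\sum_{k=2}^{t-1}p_{\rm m}(\mathbf P)f(X_k)+p_{\rm e}(\mathbf P)f(X_t).\tag{4}$$

For $t\le2$, set $\hat\mu^\star=\hat\mu_t(p(\mathbf P)f)$. This estimator is unbiased and needs only radius-$r$ visits. Our main result is that it cannot be improved in the worst case.

**Theorem 1:** For all $t\ge1$, $r\ge0$ and $\lambda\in(0,1)$, we have $R(t,r)=M$, and $\hat\mu^\star$ attains this value. The same holds if $\mathcal C_\lambda$ is restricted to SRW instances, or to MHRW instances. □

Thus steering, branching and nonlinear processing have no worst-case advantage. A sampler allowed to jump $s$ hops per visit can be simulated with $st$ visits, so its worst-case error is at least $R(st,r)$.

### B. Closed Form and Comparison with Rao-Blackwellization

Let

$$\eta=\operatorname{arsinh}\sqrt{1/\tau},\qquad \zeta=\operatorname{arsinh}\sqrt{(t-1)/\tau},\qquad \theta=e^{-2\eta}=\frac{\sqrt2-\sqrt\delta}{\sqrt2+\sqrt\delta}.$$

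**Corollary 1:** For all $t\ge2$ and $r\ge0$,

$$W_t(\lambda)\Big(\frac{\sqrt\tau-1}{\sqrt\tau+1}\Big)^{2r}\le R(t,r)\le\frac1{\cosh^2(\zeta+2r\eta)}.\tag{5}$$

The upper bound is an equality whenever

$$\tau\sin^2\frac{\pi}{4r+2}\ge1,\tag{6}$$

and then $t\,R(t,r)\to\tau\theta^{2r}$ as $t\to\infty$. For every $\lambda$, there is a polynomial $p_\infty$ of degree at most $r$ with $p_\infty(1)=1$ and $\tau(x)p_\infty(x)^2\le\tau\theta^{2r}$ on $[-1,\lambda]$. For $r=1$,

$$p_\infty(\mathbf P)f=f+q^\star(\mathbf Pf-f),\qquad q^\star=\frac2{\sqrt{2\delta}+\delta}.\tag{7}$$

□

For $r=1$, condition (6) reads $\lambda\ge3/5$, and then $q^\star>1$. The partial scheme of [1] interpolates between $f$ and $\mathbf Pf$, whereas the optimum extrapolates beyond $\mathbf Pf$ using the same information. As $\delta\to0$, it removes a fraction $1-\theta^2\sim2\sqrt{2\delta}$ of the worst-case variance, while Rao-Blackwellization removes $1-\lambda^2\sim2\delta$.

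Since $R(t,0)=W_t(\lambda)=1/\cosh^2\zeta$, the bounds (5) also show that a radius of order $\sqrt\tau$ is necessary and sufficient to halve the error as $\lambda\to1$. Repeated Rao-Blackwellization needs a radius of order $\tau$ to halve the worst-case asymptotic variance.

### C. Non-Uniform Stationary Distribution

When $\boldsymbol\pi\ne\boldsymbol u$, the target is usually $\mathbb E_{\boldsymbol u}(f)$. As in [1], take weights $w\propto1/\pi$ and put $\psi=wf$ and $h(i)=(f(i)-\mathbb E_{\boldsymbol u}(f))/(n\pi(i))$.

**Corollary 2:** If the nontrivial eigenvalues of $\mathbf P$ lie in $[-\lambda,\lambda]$, the ratio estimator $\hat\mu_t(p_\infty(\mathbf P)\psi)/\hat\mu_t(p_\infty(\mathbf P)w)$ is consistent for $\mathbb E_{\boldsymbol u}(f)$ and asymptotically normal, with asymptotic variance at most $\tau\theta^{2r}\,\mathrm{Var}_{\boldsymbol\pi}(h)$. Conversely, over SRW instances with this spectral bound and $\mathrm{Var}_{\boldsymbol\pi}(h)\le1$, every sampler making $t$ radius-$r$ visits has worst-case mean square error at least $R(t,r)$ for $\mathbb E_{\boldsymbol u}(f)$. □

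Under (6), the two constants agree as $t\to\infty$.

## IV. Neighborhood Exploration at a Price

### A. Cost Model

Now let a radius-0 visit cost $1$ and a radius-1 visit, or *exploration*, cost $\kappa\ge1$. Let $R_\kappa(t)$ be the minimax error over $\mathcal C_\lambda$ among samplers whose total cost never exceeds $t$.

Consider first the sampler of [1] that explores independently with probability $q$. For a unit-variance eigenfunction with eigenvalue $\lambda$, Theorem 4 of [1] gives the asymptotic variance $\tau(1-q\delta)^2+q(1-q)\delta^2$. Multiplying by the mean cost per sample gives at least

$$\tau\,(1+q(\kappa-1))(1-q\delta)^2\ \ge\ \tau\min\{1,\kappa\lambda^2\},$$

because the left side is log-concave in $q\in[0,1]$. So if $\kappa\ge\lambda^{-2}$, no choice of $q$ improves the worst case. For $\lambda=0.9$, a surcharge of 24% already cancels the benefit.

### B. The Best Possible Trade-Off

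This threshold does not apply to other samplers.

**Theorem 2:** Fix $\lambda\in(0,1)$.

(a) For every $\kappa\ge1$, $\displaystyle\limsup_{t\to\infty}tR_\kappa(t)\le\frac{\tau}{1+2\delta/\kappa}<\tau$.

(b) For $\kappa>20/\lambda^2$, $\displaystyle\liminf_{t\to\infty}tR_\kappa(t)\ge\tau\Big(1-\frac{2\delta\lambda}{\lambda^2\kappa-18}\Big)$.

(c) As $\kappa\to\infty$, both the upper and the lower limit equal $\displaystyle\tau\Big(1-\frac{2\delta}{\lambda\kappa}+O(\kappa^{-3/2})\Big)$. □

The sampler in (a) explores at about one step in $1+\kappa^2/(2\delta)$. There it records $(\mathbf Pf-\lambda f)/\delta$ and gives it $\kappa$ times the weight of an ordinary sample. This quantity has the correct mean and contains no component at eigenvalue $\lambda$. Exploring a small fraction $q$ of the steps in this way gains an amount of order $\sqrt q$ at a cost of order $q$, which is why some exploration always pays. The sharp constant in (c) uses, in addition, a small two-level tree of ordinary visits at each explored node.

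## V. Numerical Comparison

Table I evaluates the formulas of Section III for free one-hop views. The entries are worst-case asymptotic variances, not simulation results. By Theorem 1 and Corollary 1, the fourth column is the limit of $tR(t,1)$.

**Table I**

| $\lambda$ | Plain walk | Rao-Blackwellized [1] | Optimal | $q^\star$ |
|---|---|---|---|---|
| 0.6 | 4 | 1.44 | 0.58 | 1.55 |
| 0.9 | 19 | 15.39 | 7.65 | 3.65 |
| 0.99 | 199 | 195.0 | 149.9 | 13.2 |
| 0.999 | 1999 | 1995.0 | 1827.9 | 43.7 |

At $\lambda=0.99$, Rao-Blackwellization removes 2% of the worst-case variance, and the optimum removes about 25%.

## VI. Conclusion

We have found the exact minimax value of free neighborhood information under spectral and variance constraints, and its leading-order value at a large flat price. The guarantees are for the worst case. Unlike Rao-Blackwellization, the rule (7) can increase the variance of a function that already decorrelates quickly. Our hard instances have Gaussian values and slowly growing degrees, so the constants may be smaller for indicator functions or for graphs of bounded degree.

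## Appendix

### A. Proof of Lemma 1

The case $r=0$ is immediate, since $W_t'=2(t-1)/\rho^2\ge0$. For $r\ge1$, problem (2) asks for the best uniform approximation of $\sqrt{W_t}$ from the span of $\sqrt{W_t}\,(1-x)x^i$, $0\le i<r$. This is a Haar space on $[-\lambda,\lambda]$. The Chebyshev alternation theorem [9] therefore gives a minimizer and $r+1$ points at which $\sqrt{W_t}\,p$ takes the values $\pm\sqrt M$ with alternating signs.

The sign of $\ell_j(1)$ is $(-1)^j$. The identity $1=\sum_j\ell_j(1)p(x_j)$ then forces $p(x_0)>0$ and gives (3). All $r$ zeros of $p$ lie below $x_0$, so $p$ is positive and increasing from $x_0$ on. For $t\ge2$, the function $W_tp^2$ is thus strictly increasing on $[x_0,\lambda]$, and so $x_0=\lambda$. ∎

### B. A General Lower Bound

For a function $g$ on a finite tree with root $o$, in which $i^-$ denotes the parent of $i$, define

$$D_x(g)=g(o)^2+\sum_{i\ne o}\frac{(g(i)-x\,g(i^-))^2}{1-x^2}.$$

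Fix a budget that permits at most $t$ visits, each of radius at most $r$. Call a set of tree nodes *observable* if it is the set of nodes whose values are revealed by some permitted sequence of visits starting at $o$.

**Lemma 2:** Let $x_0,\dots,x_J\in(-\lambda,\lambda)$, and let $\alpha_0,\dots,\alpha_J>0$ sum to one. Suppose that for every finite rooted tree and every observable set $S$ there are functions $g_j$ with

$$\sum_jg_j=1\ \text{ on }S,\qquad \sum_j\frac{D_{x_j}(g_j)}{\alpha_j}\le I.\tag{8}$$

Then every sampler within the budget has worst-case mean square error at least $1/I$ on $\mathcal C_\lambda$. This remains true for SRW instances alone or MHRW instances alone. It also remains true with target $\mathbb E_{\boldsymbol u}(f)$ and normalization $\mathrm{Var}_{\boldsymbol\pi}(h)\le1$. □

*Proof.* Fix $\beta\in(0,1)$ and $v,B>0$. We prove a Bayesian bound on trees and then transfer it to graphs in $\mathcal C_\lambda$.

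*Step 1: trees.* On a fixed tree, take independent standard normal variables $\xi_j(i)$ and an independent $m\sim N(0,v)$. Put

$$z_j(o)=\xi_j(o),\qquad z_j(i)=x_jz_j(i^-)+\sqrt{1-x_j^2}\,\xi_j(i),$$

$$f(i)=m+\beta\sum_j\sqrt{\alpha_j}\,z_j(i).\tag{9}$$

For an observable $S$, write $f|_S=m\mathbf 1+\Lambda\xi$. The matrix $\Lambda\Lambda^{\mathsf T}$ is invertible. Shifting each $z_j$ by $g_j/(\beta\sqrt{\alpha_j})$ raises $f|_S$ by $\mathbf 1$. By (8), this corresponds to shifting $\xi$ by a vector $e$ with $\Lambda e=\mathbf 1$ and $|e|^2\le I/\beta^2$. Hence

$$\mathbf 1^{\mathsf T}(\Lambda\Lambda^{\mathsf T})^{-1}\mathbf 1=e^{\mathsf T}\Lambda^{\mathsf T}(\Lambda\Lambda^{\mathsf T})^{-1}\Lambda e\le I/\beta^2,$$

since the middle matrix is an orthogonal projection. So, given $f|_S$, the variable $m$ is normal with variance at least $\sigma^2=(I/\beta^2+1/v)^{-1}$.

Now fix the sampler's internal randomness. The event that it makes a given sequence of visits, revealing $S$, is determined by $f|_S$. The law of $m$ given the whole transcript is therefore the normal law just described. A symmetric loss that is nondecreasing in the absolute error is minimized by the center of that law. With $\xi_*$ standard normal, we obtain

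$$\mathbb E\min\{(\hat\mu-m)^2,B\}\ge\mathbb E\min\{\sigma^2\xi_*^2,B\}.\tag{10}$$

*Step 2: a random graph.* We use an inhomogeneous random graph in the sense of [11]. Let $\nu$ be the standard Gaussian measure on $\mathbb R^{J+1}$. The pair $(z(i^-),z(i))$ has density

$$k(z,z')=\prod_j\frac1{\sqrt{1-x_j^2}}\exp\frac{2x_jz_jz_j'-x_j^2(z_j^2+z_j'^2)}{2(1-x_j^2)}$$

with respect to $\nu\otimes\nu$. By Mehler's formula, $k$ is square integrable and its integral operator has eigenvalues $\prod_jx_j^{n_j}$, for integers $n_j\ge0$. Thus the operator with kernel $k-1$ has norm $\lambda_0=\max_j|x_j|<\lambda$.

Let $\Omega=\{|z|^2\le\sqrt{\log n}\}$ and $\epsilon=\nu(\Omega^c)=\exp(-\Theta(\sqrt{\log n}))$. Let $\Pi$ be the orthogonal projection that replaces a function on $\Omega^c$ by its average there. Apply $\Pi$ to both arguments of $k$ to obtain $k_n$. This kernel is symmetric and nonnegative, integrates to one in each argument, and equals $k$ on $\Omega^2$. Outside $\Omega^2$ it is at most $1/\epsilon$, so $K=\sup k_n=n^{o(1)}$. The operator $Q$ with kernel $k_n-1$ has norm at most $\lambda_0$ and Hilbert-Schmidt norm at most $\|k\|_2$.

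Put $d=\log^2n$. Draw $z(1),\dots,z(n)$ independently from $\nu$, and then join each pair independently with probability $p_{ii'}=d\,k_n(z(i),z(i'))/n$. Define $f$ by (9). Below, "w.h.p." means with probability tending to one as $n\to\infty$.

*Step 3: the instance is admissible.* Each degree is binomial with parameters $n-1$ and $d/n$. By Chernoff's bound, all degrees are $(1+o(1))d$ w.h.p. By Hoeffding's inequality and $K=n^{o(1)}$, so are all the sums $\sum_{i'\ne i}p_{ii'}$.

Let $H$ have zero diagonal and off-diagonal entries $(k_n(z(i),z(i'))-1)/n$. Fix $l\ge2$ and expand $\mathbb E\,\mathrm{tr}H^{2l}$. The terms with distinct indices contribute at most $\mathrm{tr}\,Q^{2l}\le\lambda_0^{2l-2}\|k\|_2^2$. The other terms contribute $O(K^{2l}/n)=o(1)$. Apply Markov's inequality, and let $n$ and then $l$ tend to infinity. This gives $\|H\|\le\lambda_1$ w.h.p. for any fixed $\lambda_1\in(\lambda_0,\lambda)$.

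We use Theorem 1 of Chung and Radcliffe [12]. For a graph with independent edges and maximum expected degree $\Delta>\frac49\ln(2n/\varepsilon)$, with $n$ large, it states that with probability at least $1-\varepsilon$ each ordered eigenvalue of the adjacency matrix $A$ is within $\sqrt{4\Delta\ln(2n/\varepsilon)}$ of the corresponding eigenvalue of $\mathbb EA$.

Conditionally on the $z(i)$, the matrix $\mathbb EA/d$ equals $H+\mathbf 1\mathbf 1^{\mathsf T}/n$ up to an error of norm $1/n$. Take $\varepsilon=1/n$. By Weyl's inequalities, w.h.p. all eigenvalues of $A/d$ except the largest have modulus at most $\lambda_1+o(1)$.

The MHRW matrix and the symmetrized SRW matrix each differ from $A/d$ by a symmetric matrix with absolute row sums $o(1)$. Both walks therefore satisfy the spectral condition w.h.p., and in particular the graph is connected. For both, $\pi(i)=(1+o(1))/n$ uniformly. By the law of large numbers, $\mathbb E_{\boldsymbol\pi}(f)$ and $\mathbb E_{\boldsymbol u}(f)$ tend to $m$ in probability, while $\mathrm{Var}_{\boldsymbol\pi}(f)$ and $\mathrm{Var}_{\boldsymbol\pi}(h)$ tend to $\beta^2<1$.

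*Step 4: the sampler sees the tree model.* At a cost of $o(1)$ in total variation, take the seed uniform. Let $L=t+r+1$, and let $\mathcal T$ be the rooted subgraph formed by the edges with an endpoint at distance less than $L$ from the seed. Everything the sampler can see is determined by $\mathcal T$ and $f|_{\mathcal T}$.

The expected number of cycles of any fixed length $l$ is at most $(dK)^l=n^{o(1)}$. Together with the degree bound, this shows that w.h.p. $\mathcal T$ is a tree with at most $N=(2d)^{L+1}$ nodes.

Fix such a labeled tree $T$, and let $U$ be its set of nodes of depth less than $L$. Given $(z(i))_{i\in T}$, the probability that $\mathcal T=T$ is

$$\frac1n\prod_{ii'\in T}p_{ii'}\ \cdot\ \prod{}'(1-p_{ii'})\ \cdot\ \Big(\int\prod_{i\in U}\Big(1-\frac dnk_n(z(i),z)\Big)\,d\nu(z)\Big)^{n-|T|}.$$

The primed product runs over the non-adjacent pairs of $T$ that meet $U$, and it equals $1-O(N^2dK/n)$. The integral equals $1-|U|d/n+O((NdK/n)^2)$, whose main term does not depend on the $z(i)$. Hence, given $\mathcal T=T$, the vectors $(z(i))_{i\in T}$ have density $(1+o(1))\prod_{ii'\in T}k_n(z(i),z(i'))$, uniformly in $T$ and in the vectors.

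The probability densities $\prod k_n$ and $\prod k$ agree on $\Omega^{T}$, and both have marginals $\nu$. Their total variation distance is therefore at most $N\epsilon=o(1)$. The density $\prod k$ is the model of Step 1.

*Step 5: conclusion.* The loss in (10) is bounded and Lipschitz. By Steps 3 and 4, the worst-case mean square error is at least $\mathbb E\min\{\sigma^2\xi_*^2,B\}-o(1)$, for either walk and either target. Let $n\to\infty$, then $B,v\to\infty$ and $\beta\to1$. ∎

### C. Proof of Theorem 1

*Lower bound.* Take any distinct $x_0,\dots,x_r\in(-\lambda,\lambda)$, with Lagrange polynomials $\ell_j$. On a tree, the visited nodes form a subtree $T$ that contains the root and has at most $t$ nodes. The observable set consists of the nodes within distance $r$ of $T$. Define

$$g_j(i)=\ell_j(1)\,x_j^{\mathrm{dist}(i,T)},$$

with $0^0=1$. Lagrange interpolation gives $\sum_j\ell_j(1)x_j^s=1$ for $0\le s\le r$, so $\sum_jg_j=1$ on the observable set. Every node outside $T$ satisfies $g_j(i)=x_jg_j(i^-)$ and contributes nothing to $D_{x_j}(g_j)$. Hence, whatever the shape of $T$,

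$$D_{x_j}(g_j)=\ell_j(1)^2\Big(1+(|T|-1)\frac{1-x_j}{1+x_j}\Big)\le\frac{\ell_j(1)^2}{W_t(x_j)}.$$

Choose $\alpha_j\propto|\ell_j(1)|/\sqrt{W_t(x_j)}$, as in optimal designs for polynomial extrapolation [10]. Lemma 2 gives

$$R(t,r)\ge\Big(\sum_j|\ell_j(1)|/\sqrt{W_t(x_j)}\Big)^{-2}.$$

Let the $x_j$ tend to the points of Lemma 1. By (3), $R(t,r)\ge M$.

*Upper bound.* By (1), it suffices to show that $V(x)\le M$ on $[-\lambda,\lambda]$. For $t\le2$ we have $V=W_tp^2$, so assume $t\ge3$. Put $y=t/(t-2)$, so that $\rho(x)=(t-2)(y-x)$, and put $\omega(x)=\prod_j(x-x_j)$.

The polynomial $p-\rho p_{\rm e}$ has degree at most $r+1$ and vanishes at every $x_j$. Thus, for a constant $C$,

$$p=\rho p_{\rm e}+C\omega,\qquad p_{\rm m}=(1-x)p_{\rm e}+\frac{C\omega}{t-2},\qquad p(y)=C\omega(y).\tag{11}$$

Let $Y_1,\dots,Y_t$ have covariances $x^{|k-k'|}$, and let $\bar Y$ be the mean of $Y_2,\dots,Y_{t-1}$. Define the weighted average

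$$G_s=\frac{Y_1+Y_t+(1-s)(t-2)\bar Y}{\rho(s)}.$$

Summing geometric series gives $\mathrm{Cov}[G_x,Y_k]=W_t(x)$ for every $k$. So $\mathrm{Var}[G_x]=W_t(x)$, and $G_x$ is uncorrelated with $\bar Y-G_x$. By (11), the random variable in (1) that corresponds to (4) is $p\,G_x+C\omega\,(\bar Y-G_x)$. Therefore

$$V(x)=W_tp^2+C^2\omega^2E(x),\qquad E(x)=\mathrm{Var}[\bar Y-G_x].\tag{12}$$

To bound $E$, note that $G_\lambda=G_x+\frac{x-\lambda}{y-\lambda}(\bar Y-G_x)$. The weights of $G_\lambda$ are nonnegative and $|x|\le\lambda$. Its variance is thus at most its variance under correlation $\lambda$, which is $W_t(\lambda)$. This yields

$$\frac{(\lambda-x)^2}{(y-\lambda)^2}E(x)\le W_t(\lambda)-W_t(x)=\frac{(1+y)(\lambda-x)}{(y-\lambda)\rho(x)}.\tag{13}$$

Next consider the polynomial $F=M\rho-(1+x)p^2$. It has degree at most $2r+1$ and is nonnegative on $[-\lambda,\lambda]$. It vanishes at every $x_j$, to order at least two when $|x_j|<\lambda$. Hence $(\lambda-x)(\lambda+x)F$ is divisible by $\omega^2$, with a quotient of degree at most one. It follows that

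$$\Phi(x):=\frac{(\lambda-x)F(x)}{\omega(x)^2}=c_0+\frac{c_1}{x+\lambda}$$

for constants $c_0,c_1$. Since $\Phi\ge0$ just to the right of $-\lambda$, we have $c_1\ge0$. So $\Phi(y)\le\Phi(x)$ for $|x|<\lambda$.

By (11) and $\rho(y)=0$, we have $\Phi(y)=(1+y)(y-\lambda)C^2$. Substituting (13) into (12) now gives, for $|x|<\lambda$,

$$V(x)\le W_tp^2+\frac{\omega^2\,\Phi(y)}{(\lambda-x)\rho}\le W_tp^2+\frac F\rho=M.$$

The endpoints follow by continuity. ∎

### D. Proofs of Corollaries 1 and 2

We use the classical Chebyshev-Markov-Bernstein polynomials [9]. For $a\in\{-1,-\lambda\}$, parametrize $[a,\lambda]$ by $x=a+(\lambda-a)\cos^2\phi$ with $0\le\phi\le\pi/2$. Then $\rho(x)=\rho(\lambda)\cos^2\phi+\rho(a)\sin^2\phi$. The function

$$\tilde p(x)=\sqrt{\rho(\lambda)}\cos2r\phi-\sqrt{\rho(a)}\tan\phi\,\sin2r\phi$$

is a polynomial of degree at most $r$ in $x$. It satisfies

$$\frac{\cos\phi\ \tilde p(x)}{\sqrt{\rho(x)}}=\cos\Theta,\qquad \Theta=2r\phi+\arctan\Big(\sqrt{\rho(a)/\rho(\lambda)}\,\tan\phi\Big).$$

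The left side equals $\pm1$ alternately at the $r+1$ points where $\Theta=0,\pi,\dots,r\pi$. No polynomial $p$ of degree at most $r$ with $p(1)=1$ has a smaller weighted modulus than $\tilde p/\tilde p(1)$ at all these points. Otherwise their difference would have $r$ zeros between the points and one more at $1$. Hence

$$\min_{p}\ \max_{a\le x\le\lambda}\ \frac{x-a}{\lambda-a}\cdot\frac{p(x)^2}{\rho(x)}=\frac1{\tilde p(1)^2}.\tag{14}$$

With $\cosh^2\eta_a=(1-a)/(\lambda-a)$, setting $\phi=\mathrm i\eta_a$ gives

$$\tilde p(1)=\sqrt{\rho(\lambda)}\cosh2r\eta_a+\sqrt{\rho(a)}\tanh\eta_a\sinh2r\eta_a.$$

Take $a=-\lambda$, so that $\tanh\eta_a=\tau^{-1/2}$. The identity $\rho(\lambda)\cosh^2\eta_a-\rho(a)\sinh^2\eta_a=\rho(1)>0$ gives $\tilde p(1)\le\sqrt{\rho(\lambda)}\,e^{2r\eta_a}$. Also $1+x\ge(1+\lambda)(x+\lambda)/(2\lambda)$ on $[-\lambda,\lambda]$. With (14), these give the lower bound in (5).

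Take $a=-1$, so that $\eta_a=\eta$ and $\tilde p(1)=\sqrt{1+\lambda}\cosh(\zeta+2r\eta)$. Then (14) gives the upper bound in (5), with equality if all the alternation points lie in $[-\lambda,\lambda]$. Since $\rho(-1)\ge\rho(\lambda)$, we have $\Theta\ge(2r+1)\phi$. The leftmost point therefore has $\phi\le r\pi/(2r+1)$, and so it satisfies

$$1+x\ge(1+\lambda)\sin^2\frac{\pi}{4r+2}.$$

Under (6), the right side is at least $1-\lambda$, as required.

Still with $a=-1$, let $t\to\infty$. Then $tW_t(x)\to\tau(x)$ and $t/\cosh^2(\zeta+2r\eta)\to\tau\theta^{2r}$. The polynomial $\tilde p/\tilde p(1)$ converges to a multiple $p_\infty$ of $\sqrt\delta\cos2r\phi-\sqrt2\tan\phi\sin2r\phi$, which inherits the stated bound. For $r=1$, it is proportional to $\sqrt\delta(1+\lambda)+2(\sqrt2+\sqrt\delta)(x-\lambda)$, and normalizing at $x=1$ gives (7). This proves Corollary 1.

For Corollary 2, scale $w$ so that $w(i)=1/(n\pi(i))$. The error of the ratio estimator is then $\hat\mu_t(p_\infty(\mathbf P)h)/\hat\mu_t(p_\infty(\mathbf P)w)$. The denominator tends to $1$ almost surely, and $\mathbb E_{\boldsymbol\pi}(h)=0$. The Markov chain central limit theorem, Slutsky's theorem and (1) give the first claim. The converse is the lower bound of Appendix C, applied with the last assertion of Lemma 2. ∎

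### E. Proof of Theorem 2

*Upper bounds.* Fix an integer $a\ge0$ and reals $b,c>0$. Run a walk for $n_0=\lfloor cn_1\rfloor$ ordinary steps, followed by $n_1$ explored steps. At each explored node, visit $a$ children drawn independently according to $\mathbf P$. From each child $i$, visit $a$ grandchildren $i'$ in the same way. Form

$$\Sigma=\sum_{k\le n_0}f(X_k)+\frac b\delta\sum_{k>n_0}(\mathbf Pf-\lambda f)(X_k)+\frac1\delta\sum_{(i,i')}\big(f(i')-\lambda f(i)\big).$$

The estimator $\Sigma/(n_0+n_1(a^2+b))$ is unbiased, and its cost is $n_0+n_1(\kappa+a+a^2)$.

To evaluate (1), write each child as $Y_i=xY_k+\sqrt{1-x^2}\,\xi_i$, and each grandchild likewise, with uncorrelated innovations $\xi$. One explored step then contributes

$$\frac{x-\lambda}\delta\Big((b+a^2x)Y_k+a\sqrt{1-x^2}\sum_i\xi_i\Big)+\frac{\sqrt{1-x^2}}\delta\sum_{i'}\xi_{i'}.$$

The covariance between the two parts of the walk is bounded. So, uniformly for $|x|\le\lambda$,

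$$\frac{V(x)}{n_1}=c\,\tau(x)+\frac{(\lambda-x)^2}{\delta^2}\Big((b+a^2x)^2\tau(x)+a^3(1-x^2)\Big)+\frac{a^2(1-x^2)}{\delta^2}+O(1/n_1).$$

Put $H=c+a^2$. We have $\tau-\tau(x)=2(\lambda-x)/(\delta(1-x))$ and $\tau=(1-\lambda^2)/\delta^2$. The main term above, minus $H\tau$, is therefore the nonnegative factor $(\lambda-x)/(\delta^2(1-x))$ times

$$-2\delta c+(\lambda-x)(1+x)(b+a^2x)^2+a^3(\lambda-x)(1-x)(1-x^2)+a^2(\lambda+x)(1-x).$$

The last two terms total at most $3a^3$, because $(1-x)^3(1+x)<2$. Consequently, if

$$2\delta c\ge3a^3+\max_{|x|\le\lambda}(\lambda-x)(1+x)(b+a^2x)^2,\tag{15}$$

then taking the largest affordable $n_1$ gives

$$\limsup_{t\to\infty}tR_\kappa(t)\le\tau\,\frac{H(H+a+\kappa)}{(H+b)^2}.\tag{16}$$

The choice $a=0$, $b=\kappa$, $c=\kappa^2/(2\delta)$ satisfies (15) and proves (a).

For (c), take $a=\lceil\sqrt{\delta\kappa/(2\lambda)}\rceil$ and $b=2\lambda a^2/\delta=\kappa+O(\sqrt\kappa)$. The expression maximized in (15) becomes

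$$\lambda b^2\Big(1-\frac x\lambda\Big)(1+x)\Big(1+\frac{\delta x}{2\lambda}\Big)^2.$$

Its four linear factors are nonnegative and sum to $4$, so it is at most $\lambda b^2$ by the AM-GM inequality. We may thus take $c=(\lambda b^2+3a^3)/(2\delta)$, which gives $H=\frac{\lambda\kappa^2}{2\delta}(1+O(\kappa^{-1/2}))$. The fraction in (16) is then

$$1-\frac{H(2b-a-\kappa)+b^2}{(H+b)^2}=1-\frac{2\delta}{\lambda\kappa}+O(\kappa^{-3/2}).$$

*Lower bound.* We apply Lemma 2 with $x_0=\lambda$ and $x_1=0$. Strictly, the lemma needs $x_0<\lambda$. This is harmless, since we may run the argument with $\lambda'<\lambda$ in place of $\lambda$ and let $\lambda'\to\lambda$ in the final bound. Put

$$\alpha_1=\frac{1-\lambda^2}{\lambda^2\kappa-18}<\frac12,\qquad \alpha_0=1-\alpha_1,\qquad s=\alpha_0\tau+\alpha_1,\qquad \vartheta=\frac{\alpha_1}s.$$

Then $s\le\tau$ and $\vartheta/(1-\vartheta)\le1/\tau\le\delta$.

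Let $T$ be the visited subtree and $A\subseteq T$ the set of explored nodes, so that $|T\setminus A|+\kappa|A|\le t$. The observable set consists of $T$ and the children of $A$. Define

$$(g_0,g_1)(i)=\begin{cases}(1/\lambda,\ 1-1/\lambda),&i\in A,\\(1-\vartheta,\ \vartheta),&i\in T\setminus A,\\(\lambda g_0(i^-),\ 0),&i\notin T.\end{cases}$$

The two functions sum to one on the observable set. We bound the contribution of each node to the second sum in (8). Nodes outside $T$ contribute nothing, and the root contributes a constant independent of $t$.

For a non-root $i\in T\setminus A$, the increment $g_0(i)-\lambda g_0(i^-)$ is either $\delta(1-\vartheta)$ or $-\vartheta$. Its modulus is at most $\delta(1-\vartheta)$, so the node contributes at most

$$\frac{(1-\vartheta)^2}{\alpha_0\tau}+\frac{\vartheta^2}{\alpha_1}=\frac1s.$$

For a non-root $i\in A$, we have $\lambda\le g_0(i^-)\le1/\lambda$, so the increment lies in $[0,3\delta/\lambda]$. The node contributes at most

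$$\frac9{\lambda^2\alpha_0\tau}+\frac{\delta^2}{\lambda^2\alpha_1}\le\frac{18}{\lambda^2\tau}+\frac{\kappa-18/\lambda^2}{\tau}=\frac\kappa\tau\le\frac\kappa s.$$

Thus (8) holds with $I=t/s+O(1)$, and

$$\liminf_{t\to\infty}tR_\kappa(t)\ge s=\tau\Big(1-\frac{2\delta\lambda}{\lambda^2\kappa-18}\Big).$$

This proves (b). Expanding in $1/\kappa$ completes (c). ∎
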